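# CANDECOMP/PARAFAC FOR LARGE GAUSSIAN $n\times n\times 2$ ARRAYS: AN ALMOST PERFECT FIT THAT REQUIRES GIANT BLOCKS OR GIANT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fitting $n$ real Candecomp/Parafac (CP) components to an $n\times n\times2$ array with independent standard normal entries. Such an array has norm about $n\sqrt2$. We prove that the following holds with probability tending to one, up to powers of $\log n$. The infimum of the residual norm is of order $1$. If the weights are bounded by $\Omega\ge n$, the smallest residual norm is of order $1+n/\log\Omega$. If components may be merged into block terms of size at most $D$ and norm at most $\Omega$, it is at least $1+n/(D+\log\Omega)$. Hence, blocks of bounded size do no better than CP itself. In any block term decomposition of an optimal boundary point, either all but $o(n)$ components lie in blocks of size $n^{1-o(1)}$, or some term has norm at least $\exp(n^{1-o(1)})$. The upper bounds are constructive, and show that a real Gaussian pencil is within polylogarithmic distance of a real singular pencil.

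**Key words.** tensor decomposition, Candecomp, Parafac, diverging components, block terms, singular pencil, random matrix

**AMS subject classifications.** 15A22, 15A69, 60B20, 62H25

## 1. Introduction

The CP model with $R$ components for a real $I\times J\times K$ array $\mathcal Z$ reads

$$\mathcal Z=\sum_{r=1}^R\omega_r\,(\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r)+\mathcal E, \tag{1.1}$$

with unit vectors $\mathbf a_r,\mathbf b_r,\mathbf c_r$ and weights $\omega_r$. It is fitted by minimizing the Frobenius norm of $\mathcal E$. The set $S_R(I,J,K)$ of arrays of rank at most $R$ need not be closed, so the infimum need not be attained [6]. In that case the weights of some components diverge [10]. The infimum is always attained on the closure $\overline S_R(I,J,K)$.

Stegeman [14] proposed to replace each group of $d_j$ diverging components by the limit of its sum. This gives a decomposition in block terms

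$$\mathcal X=\sum_j\mathcal X_j,\qquad \mathcal X_j\in\overline S_{d_j}(I,J,K),\qquad \sum_jd_j=R. \tag{1.2}$$

We call $d_j$ the size of block $j$. For $R\le\min(I,J,K)$, canonical forms of the blocks are given in [14] for $d_j\le3$ and in [15] for $d_j=4$. The appeal of (1.2) rests on two observations made for random data and small $R$: large groups are rare, and the block terms contain no large numbers.

We ask whether this persists when $R$ is large. Our setting is the classical source of diverging components, namely $n\times n\times2$ arrays with $R=n$ [13], [16]. Throughout, $\mathcal Z$ has this size and independent $N(0,1)$ entries. Bergqvist and Forrester [1] showed that $\mathcal Z$ has rank $n$ with probability only $(e/4)^{(1+o(1))n^2/4}$. This does not tell us the distance

$$\delta_*=\inf\{\|\mathcal Z-\mathcal Y\|:\ \mathcal Y\in S_n(n,n,2)\}.$$

Giving the two slices a common null vector yields $\delta_*\le(\sqrt2-1+o(1))\sqrt n$ with high probability. We know of no published bound of smaller order. The related distance to the singular pencils was studied in [2], and is computed numerically in [4], [5], [8].

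Write $L=\log n$. Each of the following theorems holds with probability tending to one as $n\to\infty$.

**THEOREM 1.1.** *We have $L^{-23}\le\delta_*\le L^{13}$. The same bounds hold for the distance from $\mathcal Z$ to the real arrays whose slices form a singular pencil.*

Thus the total sum-of-squares is about $2n^2$, while the residual sum-of-squares is polylogarithmic. Next, we determine the price of this fit. Let $\delta(D,\Omega)$ be the least value of $\|\mathcal Z-\mathcal X\|$ over all (1.2) with $R=n$, $d_j\le D$ and $\|\mathcal X_j\|\le\Omega$. The case $D=1$ is CP with $|\omega_r|\le\Omega$.

**THEOREM 1.2.** *Simultaneously for all $D\ge1$ and $\Omega\ge n$,*

$$L^{-42}\Big(1+\frac n{D+\log\Omega}\Big)\le\delta(D,\Omega)\le\delta(1,\Omega)\le L^{20}\Big(1+\frac n{\log\Omega}\Big).$$

The bounds agree up to a power of $L$ whenever $D\le\log\Omega$. In this range, which includes every fixed block size, block terms improve on CP by at most a polylogarithmic factor. The lower bound comes from the following more precise statement.

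**THEOREM 1.3.** *For every decomposition (1.2) with $R=n$ and all $\|\mathcal X_j\|\le\Omega$, where $\Omega\ge n$, and for every $D\ge1$,*

$$\frac1n\sum_{j:\,d_j\le D}d_j\le C\left(\frac{L^{18}\,(1+\|\mathcal Z-\mathcal X\|)\,(D+\log\Omega)}n\right)^{1/3},$$

*with $C$ an absolute constant. In particular, if $\mathcal X$ is an optimal boundary point, then either some block term has norm above $\exp(n/L^{32})$, or all but $o(n)$ components lie in blocks of size above $n/L^{32}$.*

Section 2 constructs the approximations, and section 3 contains the lower bounds. Both use the randomness of $\mathcal Z$ only through Lemma 2.1, whose proof is deferred to the appendix. In section 4 we discuss the scope of the results.

For arrays, $\|\cdot\|$ is the Frobenius norm. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the spectral, Frobenius and nuclear norms. Vectors have length $|\cdot|$. Inequalities between Hermitian matrices refer to the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line, and $n$ is large.

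For an array $\mathcal X$ with slices $X_1,X_2$ and for $e=(x,y)\in\mathbb C^2$, we set

$$X(e)=n^{-1/2}(xX_1+yX_2).$$

The pencil is singular if $\det X(e)\equiv0$. We write $de$ for the uniform probability measure on the unit sphere of $\mathbb C^2$. Under $de$, the squared modulus of a linear form with unit coefficient vector is uniform on $[0,1]$.

## 2. From small singular values to a CP decomposition

Let $m=\lceil L^{17}\rceil$ and $\eta_0=m/n$. For $W=Z(e)$, with singular values $\sigma_i(e)$, define

$$P_\eta(e)=(WW^*+\eta^2)^{-1/2},\qquad Q_\eta(e)=(W^*W+\eta^2)^{-1/2}.$$

**LEMMA 2.1.** *With probability tending to one, $\|\mathcal Z\|\le2n$, and for all unit vectors $e,e'$ and all $\eta\in[\eta_0,1]$ we have $\|Z(e)\|\le5$ and the following.*

(a) $c\,n\eta\le\sum_i\eta^2/(\sigma_i(e)^2+\eta^2)\le Cn\eta$.

(b) $\int P_\eta\,de\le CL^4I$ *and* $\int Q_\eta\,de\le CL^4I$.

(c) $\|P_\eta(e)^{1/2}Z(e')Q_\eta(e)^{1/2}\|\le CL/\sqrt\eta$.

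(d) $|\log\det Q_{\eta_0}(e)+\Phi|\le Cm$, *where $\Phi$ depends only on $n$.*

(e) *The set of $e$ with $\sigma_{\min}(Z(e))<1/(nL)$ has measure at most $L^{-1/2}$.*

*Proof.* This is proved in the appendix. ∎

In sections 2 and 3 we fix a $\mathcal Z$ with these properties. A real array $\mathcal X$ has *defect $k$* if there is a subspace $\mathcal V\subseteq\mathbb R^n$ with

$$\dim(X_1\mathcal V+X_2\mathcal V)\le\dim\mathcal V-k.$$

For $k\ge1$ its pencil is then singular.

**PROPOSITION 2.2.** *For $1\le k\le n/L^{18}$ there is a real $\mathcal X$ of defect $k$ with $\|\mathcal Z-\mathcal X\|\le CkL^{12}$ and $\|\mathcal X\|\le2n$.*

We will find polynomial vectors $v(e)$ for which $Z(e)v(e)$ is small, and then make them exact null vectors by a projection, as in [4]. Each $v$ is a sum of polynomials concentrated near single points. This idea is borrowed from the peak sections of complex geometry; see [7].

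Let $\eta=k\eta_0$, let $\beta=CL/\sqrt\eta$ be the bound in Lemma 2.1(c), and set

$$r=\frac1{2\beta},\qquad a=\lceil L^7/\eta\rceil,\qquad b=\lceil aL^2\rceil,\qquad J=\lceil2L\rceil.$$

Then $ar^2\ge cL^5$ and $kb\le CnL^{-8}$.

On vector-valued forms of degree $a$ we use the norm in which the monomials $\binom aj^{1/2}x^{a-j}y^j$ are orthonormal, and likewise in degree $a+1$. Coefficient matrices refer to these bases. The group $U(2)$ acts unitarily and irreducibly on the scalar forms.

### 2.1. Local approximate null vectors

By Lemma 2.1(a), at most $Cnt$ singular values of $Z(e)$ lie below $t$, for any $t\ge\eta_0$. Summing over dyadic ranges, those above $C_0\eta$ contribute at most $Cn\eta/C_0$ to the sum in (a). Fix $C_0$ large. Then the right singular vectors with $\sigma_i\le C_0\eta$ span a space $\mathcal U(e)$ of dimension at least $cn\eta$.

Draw a Haar distributed orthonormal basis $(e,e')$ of $\mathbb C^2$, and a uniform unit vector $u_0\in\mathcal U(e)$. Put $W=Z(e)$, $W'=Z(e')$, $P=P_\eta(e)$ and $Q=Q_\eta(e)$. Define

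$$u_{j+1}=-r\,W^*P^2W'u_j,\qquad f(xe+ye')=\sum_{j=0}^Jr^{-j}x^{a-j}y^j\,u_j .$$

**LEMMA 2.3.** *We have $|u_j|\le C2^{-j}$ and $\mathbb E\,u_ju_j^*\le CL^4n^{-1}I$ for all $j$. The form $Zf=Z(\cdot)f(\cdot)$ has norm at most $C\eta$.*

*Proof.* The singular values of $Q^{-1/2}W^*P^{3/2}$ are $\sigma_i/(\sigma_i^2+\eta^2)^{1/2}\le1$. Hence

$$|Q^{-1/2}u_{j+1}|\le r|P^{1/2}W'u_j|\le\tfrac12|Q^{-1/2}u_j|.$$

Since $|Q^{-1/2}u_0|\le C\sqrt\eta$ and $\|Q\|\le1/\eta$, this gives $|u_j|\le C2^{-j}$. Using $I-WW^*P^2=\eta^2P^2$, we also get

$$|Wu_0|\le C\eta,\qquad |Wu_{j+1}+rW'u_j|=r\eta^2|P^2W'u_j|\le C\eta2^{-j}. \tag{2.1}$$

For $|\zeta|=1$, let $T$ be the linear map $u_0\mapsto\sum_{j\ge0}\zeta^ju_j$ on $\mathcal U(e)$, and let $\tilde e=(e+r\zeta e')/\sqrt{1+r^2}$. We have $\|T\|\le C$, and (2.1) gives $\|Z(\tilde e)T\|\le C\eta$. Therefore

$$TT^*\le C\eta^2Q_\eta(\tilde e)^2\le C\eta\,Q_\eta(\tilde e).$$

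Given $(e,e')$, the covariance of $Tu_0$ is thus at most $CQ_\eta(\tilde e)/n$. Average over $\zeta$ and $(e,e')$. Since $\tilde e$ is uniform, Lemma 2.1(b) yields $\sum_j\mathbb E\,u_ju_j^*\le CL^4n^{-1}I$.

For $1\le j\le J$ we have

$$c_j:=r^{-j}\binom aj^{-1/2}\le\Big(\frac j{ar^2}\Big)^{j/2}\le L^{-j}, \tag{2.2}$$

and we put $c_0=1$. In the coordinates $xe+ye'$,

$$Zf=x^{a+1}Wu_0+\sum_{j<J}r^{-j-1}x^{a-j}y^{j+1}(Wu_{j+1}+rW'u_j)+r^{-J}x^{a-J}y^{J+1}W'u_J .$$

By (2.1) and (2.2), its norm is at most $C\eta+C2^{-J}\le C\eta$. ∎

### 2.2. From local null vectors to a singular pencil

We use two standard inequalities. Independent positive semidefinite matrices $T_i$ of order at most $n$ satisfy [18]

$$\mathbb E\Big\|\sum T_i\Big\|\le2\Big\|\sum\mathbb ET_i\Big\|+CL\,\mathbb E\max_i\|T_i\|. \tag{2.3}$$

Further, let $s_1,\dots,s_b\in\mathbb C^d$ be independent unit vectors with $\mathbb Es_is_i^*=I/d$. By the matrix Chernoff inequality [17], the spectrum of $\sum s_is_i^*$ lies in $[b/(2d),2b/d]$, except with probability $2d\exp(-b/(8d))$.

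*Proof of Proposition 2.2.* Draw $kb$ independent copies of $f$ and divide them into $k$ batches of size $b$. Let $v_l$ be the coefficientwise real part of the sum of batch $l$. The copies have mean zero and $\mathcal Z$ is real. By Lemma 2.3 and Markov's inequality, with probability at least $3/4$,

$$\sum_l\|Zv_l\|^2\le Ckb\eta^2. \tag{2.4}$$

Let $V$ be the $n\times k(a+1)$ matrix of all coefficients of $v_1,\dots,v_k$. We claim that, with probability $1-o(1)$,

$$\sigma_{\min}(V)^2\ge cb/a. \tag{2.5}$$

We can write $V=\operatorname{Re}\sum_{j=0}^Jc_jU_j\Sigma_j^T$. Here $U_j$ has the $kb$ copies of $u_j$ as columns, and $\Sigma_j$ is block diagonal with $k$ blocks of size $(a+1)\times b$. The columns of a block are the coefficient vectors of independently rotated unit monomials. By Schur's lemma they have covariance $I/(a+1)$. Hence, with probability $1-o(1)$, all $\Sigma_j\Sigma_j^*$ have spectrum in $[b/(2a+2),\,2b/(a+1)]$.

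By (2.3) and Lemma 2.3, $\mathbb E\|U_j\|^2\le CL$. So $\sum_{j\ge1}c_j\|U_j\|$ tends to zero in probability. The term $j=0$ of $V$ equals

$$[\operatorname{Re}U_0\ \ \operatorname{Im}U_0]\,[\operatorname{Re}\Sigma_0\ \ {-\operatorname{Im}\Sigma_0}]^T,$$

and its second factor maps a real vector $z$ to a vector of length $|\Sigma_0^*z|$. For (2.5) it therefore suffices to show that $Y=\sqrt2\,[\operatorname{Re}U_0\ \ \operatorname{Im}U_0]$ satisfies $\|Y^TY-I\|\le1/2$ with probability $1-o(1)$.

Group the columns of $Y$ in pairs $Y_i$, one for each column $w_i$ of $U_0$. Then $\|Y_i^TY_i-I\|=|w_i^Tw_i|$. The function $w\mapsto w^Tw$ has mean zero and is 2-Lipschitz on a sphere of dimension at least $cm$. By concentration on the sphere, $\max_i|w_i^Tw_i|\le1/4$ with probability $1-o(1)$.

For the off-diagonal blocks we use decoupling, as in [20]. Let $\mathbb E'$ denote expectation given all bases $(e,e')$, and let $\varepsilon=\|\sum_i\mathbb E'w_iw_i^*\|$. Each summand has norm at most $C/m$, so (2.3) gives

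$$\mathbb E\varepsilon\le CkbL^4/n+CL/m\le CL^{-4}.$$

We may thus assume $\varepsilon\le L^{-3}$. Then $\mathbb E'\|Y\|^2\le CL$ by (2.3).

A uniform unit vector $w$ of a complex subspace satisfies $\mathbb E|z^*w|^{2p}\le p!\,(\mathbb E|z^*w|^2)^p$. Conditioning on $Y_i$ and using Minkowski's inequality, we see that $\sum_{i'\ne i}\|Y_i^TY_{i'}\|_F^2$ has $p$th moment at most $(Cp\varepsilon)^p$. Taking $p=\lceil L\rceil$, its maximum over $i$ has expectation at most $CL\varepsilon$.

Now fix an index set $A$, condition on $Y_{A^c}$, and apply (2.3) to the matrices $Y_{A^c}^TY_iY_i^TY_{A^c}$ with $i\in A$. We obtain

$$\mathbb E'\|Y_A^TY_{A^c}\|^2\le C\varepsilon\,\mathbb E'\|Y\|^2+CL^2\varepsilon\le C/L .$$

The off-diagonal part of $Y^TY$ is four times the average over all $A$ of $Y_A^TY_{A^c}$, padded with zeros. Its norm therefore tends to zero in probability. This proves (2.5).

Fix an outcome satisfying (2.4) and (2.5). Multiplication by $x$ and by $y$ acts on coefficient matrices through $(a+1)\times(a+2)$ matrices $M_x$ and $M_y$. Here $M_x^TM_x$ and $M_y^TM_y$ are diagonal, with entries $1-j/(a+1)$ and $j/(a+1)$, so their sum is $I$. Hence

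$$V_+=\begin{bmatrix}V(I_k\otimes M_x)\\V(I_k\otimes M_y)\end{bmatrix}$$

has full column rank $k(a+2)$, and $\sigma_{\min}(V_+)\ge\sigma_{\min}(V)$. The matrix $n^{-1/2}[Z_1\ Z_2]V_+$ consists of the coefficients of the forms $Zv_l$. Define

$$[X_1\ X_2]=[Z_1\ Z_2]\,(I-V_+V_+^\dagger).$$

Then $\|\mathcal X\|\le\|\mathcal Z\|$, and (2.4) and (2.5) give $\|\mathcal Z-\mathcal X\|^2\le Cnka\eta^2\le Ck^2L^{24}$.

Let $\mathcal V$ be the range of $V$, of dimension $k(a+1)$. The map $[X_1\ X_2]$ vanishes on the range of $V_+$, which lies in $\mathcal V\oplus\mathcal V$. Thus $\dim(X_1\mathcal V+X_2\mathcal V)\le2k(a+1)-k(a+2)=ka$, and $\mathcal X$ has defect $k$. ∎

### 2.3. From a singular pencil to CP with bounded weights

The last step is a staircase reduction in the manner of [19].

**LEMMA 2.4.** *Let $\mathcal X$ be real, of defect $k\ge1$, with $\|\mathcal X\|\le2n$, and let $0<\varepsilon\le1$. Within distance $\varepsilon$ of $\mathcal X$ there is a real $n$-component CP decomposition with weights at most $(n/\varepsilon)^{Cn/k}$.*

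*Proof.* In suitable orthonormal bases the pencil is block upper triangular, with diagonal blocks of sizes $p\times(p+k)$ and $(q+k)\times q$, where $p+q+k=n$.

Consider a $p\times(p+k)$ pencil $xF_1+yF_2$ with $p\geq1$, and any real $\lambda$. The kernel of $F_2-\lambda F_1$ contains a subspace of dimension $d=\min(k,p)$. On it the pencil equals $(x+\lambda y)F_1$. Hence we can split off a leading $d\times d$ block $(x+\lambda y)M$ with zeros below it, leaving a $(p-d)\times(p-d+k)$ pencil. Repeat this until no rows remain.

Treat the second diagonal block in the transposed way, starting from the bottom. The $k$ unused columns and the $k$ unused rows meet in a zero block. We obtain a block upper triangular pencil with $\mu\le3n/k$ square diagonal blocks $(x+\lambda_jy)M_j$. The $\lambda_j$ are at our disposal, and we take $\lambda_j=j$.

Raise all singular values of the $M_j$ to at least $\varepsilon/n^2$. This gives an array $\mathcal Y$ within distance $\varepsilon$ of $\mathcal X$. The matrix $Y_1^{-1}Y_2$ is block triangular with diagonal blocks $\lambda_jI$, and hence is diagonalizable over $\mathbb R$. Its spectral projectors are

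$$\Pi_j=\frac1{2\pi i}\oint_{|z-\lambda_j|=1/2}(zY_1-Y_2)^{-1}Y_1\,dz .$$

On the contour, $zY_1-Y_2$ has norm at most $Cn^2$, and the inverses of its diagonal blocks have norm at most $2n^2/\varepsilon$. Block back substitution gives $\|\Pi_j\|\le(n/\varepsilon)^{C\mu}$. Finally,

$$xY_1+yY_2=\sum_j(x+\lambda_jy)\,Y_1\Pi_j,$$

and the ranks of the $Y_1\Pi_j$ sum to $n$. Their singular value decompositions provide the components. ∎

Taking $k=1$ and $\varepsilon\to0$ proves the upper bounds of Theorem 1.1.

For Theorem 1.2, take $\varepsilon=1$ and $k=\lceil CLn/\log\Omega\rceil$, so that the weights are at most $\Omega$. If $k\le n/L^{18}$, we obtain $\delta(1,\Omega)\le CkL^{12}$. Otherwise $\mathcal X=0$ gives $\delta(1,\Omega)\le2n\le2kL^{18}$. In both cases the upper bound follows.

## 3. Lower bounds

By [14, Lemma 3.2(a)], an array in $\overline S_d(n,n,2)$ with $d\le n$ has slices $SR_1T^T$ and $SR_2T^T$. Here $S$ and $T$ are real $n\times d$ matrices with orthonormal columns, and $R_1,R_2$ are real upper triangular. So $\det R(e)$ is a product of real linear forms. We confront this with the fact that $\log|\det Z(e)|$ is nearly constant. The approach is a version of Girko's method [9].

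### 3.1. The determinant of a nearby pencil

Let $\mathcal X$ be a real or complex array and $\delta=\|\mathcal Z-\mathcal X\|$. With $P=P_{\eta_0}(e)$ and $Q=Q_{\eta_0}(e)$, put

$$M(e)=P^{1/2}X(e)Q^{1/2},\qquad g(e)=\sum_i|\sigma_i(M(e))-1|,$$

$$h(e)=\|P^{1/2}(X(e)-Z(e))Q^{1/2}\|_1 .$$

**LEMMA 3.1.** *We have $g\le h+Cm$, $h\le n\delta$ and $\int h\,de\le CL^4\delta$. Wherever $X(e)$ is nonsingular,*

$$\big|\log|\det X(e)|-\Phi\big|\le Cm+2g(e)\big(1+\log^+\|M(e)^{-1}\|\big). \tag{3.1}$$

*Proof.* The singular values of $P^{1/2}Z(e)Q^{1/2}$ are $\sigma_i/(\sigma_i^2+\eta_0^2)^{1/2}$. By Lemma 2.1(a), their deviations from $1$ sum to at most $Cm$. Mirsky's inequality now gives $g\le h+Cm$. The bound $h\le n\delta$ follows from $\|P\|,\|Q\|\le n$.

The two slices of $n^{-1/2}(\mathcal X-\mathcal Z)$ have nuclear norm at most $\delta$. Expand them by singular value decompositions. For unit vectors $u,v$, Lemma 2.1(b) gives $\int|P^{1/2}u|\,|Q^{1/2}v|\,de\le CL^4$. This bounds $\int h\,de$.

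Finally, $|\det M|=|\det X|\det Q$, and $|\log\sigma|\le2|\sigma-1|(1+\log^+\sigma^{-1})$ for $\sigma>0$. With Lemma 2.1(d) this yields (3.1). ∎

We also use the map

$$t(e)=(|x|^2-|y|^2,\ 2\operatorname{Re}x\bar y,\ 2\operatorname{Im}x\bar y),$$

which carries $de$ to the uniform measure on the unit sphere of $\mathbb R^3$. For a nonzero form $F$ of degree $n$, factoring into linear forms gives

$$\log|F(e)|=\text{const}+\frac12\sum_{i=1}^n\log(1-\rho_i\cdot t), \tag{3.2}$$

with unit vectors $\rho_i\in\mathbb R^3$. Real factors have $\rho_i$ on the equator $t_3=0$.

### 3.2. The infimum of the CP problem

*Proof of the lower bounds in Theorem 1.1.* Suppose that $\mathcal X\in\overline S_n(n,n,2)$, or that its pencil is singular, and that $\delta\le L^{-23}$. By Lemma 2.1(e), Lemma 3.1 and Markov's inequality, outside a set of measure $o(1)$ we have

$$\sigma_{\min}(P^{1/2}Z(e)Q^{1/2})\ge\frac1{2mL},\qquad h(e)\le\frac1{4mL}.$$

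There $\|M(e)^{-1}\|\le4mL$, and (3.1) gives

$$\big|\log|\det X(e)|-\Phi\big|\le CmL. \tag{3.3}$$

In particular, the pencil is not singular. So $\det X$ is a nonzero product of real linear forms.

By (3.2), $\log|\det X|$ is then a function $\psi(t_1,t_2)$ on the unit disc, with $\partial_l^2\psi\le-\frac18\sum_i\rho_{il}^2$ for $l=1,2$. At each point of the disc of radius $1/2$, the two second differences of $\psi$ with step $1/4$ therefore sum to at most $-n/128$.

The density of $(t_1,t_2)$ is bounded below, so (3.3) fails only on a set of area $o(1)$. We can thus choose the point so that (3.3) holds at all five points involved. This gives $n\le CmL$, a contradiction. ∎

### 3.3. The sizes of the blocks

For a nonzero matrix-valued form $F$ of degree $d$ and $0<s<1$,

$$\|F(e)\|\ge s^d\max_{|e'|=1}\|F(e')\|\quad\text{outside a set of measure }ds^2. \tag{3.4}$$

To see this, choose unit vectors $u,v$ such that $|u^*Fv|$ has the same maximum as $\|F\|$. Write $u^*Fv$ as a constant times $d$ unit linear forms. The constant is at least this maximum in modulus, and each factor is below $s$ in modulus on a set of measure $s^2$.

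*Proof of Theorem 1.3.* Let $\delta=\|\mathcal Z-\mathcal X\|$, $\kappa=L^{17}(1+\delta)$ and $\tau=DL+\log\Omega$. It suffices to bound the total size of the blocks with $d_j\le D$ by $Cn(\kappa\tau/n)^{1/3}$. We may assume $\kappa\tau\le n$.

Write $X(e)=SR(e)T^T$, where $R=\operatorname{blockdiag}(R_j)$ collects the real triangular pencils of the block terms. The matrices $S,T$ are square, with norm at most $\sqrt n$. For $d_j\le D$ let

$$K_j=\max_e\|\operatorname{adj}R_j(e)\|\,\big/\,\max_e|\det R_j(e)|,$$

with $K_j=\infty$ if $\det R_j\equiv0$. Call such a block *nearly singular* if $K_j\ge n^{D+4}$.

First, we bound the number $k_0$ of nearly singular blocks. Apply (3.4) to the adjugates with $s=1/n$. Outside a set of measure $1/n$, each of these blocks has $\sigma_{\min}(R_j(e))\le n^{-4}$. Then $M(e)$ is within $n^{-2}$ of a matrix of rank at most $n-k_0$, so $g(e)\ge k_0/2$. Lemma 3.1 gives $k_0\le C\kappa$. These blocks thus have total size at most $C\kappa D\le Cn(\kappa\tau/n)^{1/3}$.

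Let $R'$ be the direct sum of the other blocks with $d_j\le D$, and let $N$ be its order. Applying (3.4) to the determinants gives

$$\|R'(e)^{-1}\|\le n^{D+4}s^{-D}\quad\text{outside a set of measure }ns^2. \tag{3.5}$$

Next, we regularize everything except $R'$. Let $R''$ be the direct sum of the blocks not in $R'$, and let $\theta=\Omega^{-3}$. Consider $\hat R''(e)=R''(e)+\theta(xG_1+yG_2)$, with independent standard complex Gaussian matrices $G_1,G_2$.

For fixed $e$, a row of $\hat R''(e)$ is within $\varepsilon$ of the span of the other rows with probability at most $\varepsilon^2/\theta^2$. Hence $\Pr(\|\hat R''(e)^{-1}\|>z)\le n^2/(\theta z)^2$, and $\mathbb E\|\hat R''(e)^{-1}\|\le2n/\theta$. By Markov's inequality we can fix $G_1,G_2$ with

$$\|G_1\|_F^2+\|G_2\|_F^2\le9n^2,\qquad\int\|\hat R''(e)^{-1}\|\,de\le4n/\theta. \tag{3.6}$$

Replace $R''$ by $\hat R''$, and raise the singular values of $S$ and $T$ to at least $\theta$. The resulting complex array $\hat{\mathcal X}$ satisfies $\|\hat{\mathcal X}-\mathcal X\|\le C\theta(n\Omega+n^{5/2})\le1$. Its determinant is a nonzero multiple of $\det R'$, and so has at least $N$ real linear factors.

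Apply Lemma 3.1 to $\hat{\mathcal X}$, and put $\Lambda(e)=1+\log^+\|\hat M(e)^{-1}\|$. We have $\|\hat M^{-1}\|\le C\|\hat X^{-1}\|$. By (3.5) and (3.6), for every $u\ge1$ the set where $\Lambda>Cu\tau$ has measure at most $2n^{-u}$. Moreover, $\int\hat g\,de\le C\kappa$ and $\hat g\le Cn^2$. Splitting the integral of $\hat g\Lambda$ at $u=3$, we obtain from (3.1)

$$\int\big|\log|\det\hat X(e)|-\Phi\big|\,de\le C\kappa\tau. \tag{3.7}$$

The spherical Laplacian of $\frac12\log(1-\rho\cdot t)$ is a point mass $2\pi$ at $\rho$, minus the constant $\frac12$. Hence (3.2) gives, for smooth $\varphi$,

$$\sum_i\varphi(\rho_i)=n\int\varphi\,de+2\int\big(\log|\det\hat X|-\Phi\big)\,\nabla^2\varphi\;de .$$

Let $w=(\kappa\tau/n)^{1/3}$. Choose $0\le\varphi\le1$ equal to $1$ on the equator, supported in $|t_3|\le w/2$, with $|\nabla^2\varphi|\le C/w^2$. Then (3.7) yields $N\le Cnw+C\kappa\tau/w^2\le Cnw$, as required.

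The last assertion of the theorem follows by taking $D=\log\Omega=n/L^{32}$ and $\delta\le L^{13}$. ∎

*Proof of the lower bound in Theorem 1.2.* If all $d_j\le D$, Theorem 1.3 gives

$$1+\delta\ge cL^{-18}\Big(1+\frac n{D+\log\Omega}\Big).$$

Since $\mathcal X\in\overline S_n(n,n,2)$, Theorem 1.1 gives $\delta\ge\frac12L^{-23}(1+\delta)$. Combining the two completes the proof. ∎

## 4. Discussion

For large Gaussian $n\times n\times2$ arrays, $n$ components can explain almost the entire sum-of-squares. Up to logarithmic factors, a relative error $\varepsilon\ge1/n$ is reached when the logarithm of the weights is $1/\varepsilon$, and not before. Merging components in groups of two, three or four does not change this law.

The block term method of [14] is formulated for $R\le\min(I,J,K)$, and the obstruction occurs in that range too. Pad $\mathcal Z$ with zero slices to size $n\times n\times n$, and take any data array within distance $1$ of the result. Deleting the extra slices maps block terms to block terms and does not increase norms. So the alternative in Theorem 1.3 holds for the optimal boundary points of all arrays in this ball. We make no claim about Gaussian arrays with three or more slices.

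The powers of $\log n$ have not been optimized, and the theorems say nothing about the small sizes simulated in [13], [14]. Two questions remain open. The first is whether the lower bound of Theorem 1.2 is sharp when $D$ is much larger than $\log\Omega$. The second concerns the exact Jordan structure of the optimal boundary point. Theorem 1.3 still allows it to consist of small blocks, provided that some have norm above $\exp(n/L^{32})$.

## Appendix. Proof of Lemma 2.1

The two norm bounds are standard. For (a), (b) and (d) we use random characteristics, following von Soosten and Warzel [12]. Step 2 is an analogue for pencils of the two-resolvent estimate of Cipolloni, Erdős and Xu [3] for shifted matrices.

Let $\mathcal S=\{2^j\eta_0:j\ge0\}\cap(0,1]$. Partition the unit sphere of $\mathbb C^2$ into $n^{O(1)}$ cells of diameter at most $n^{-10}$. Choose a point $e$ in each cell, and let $w_e$ be the measure of the cell.

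Moving $e$ within its cell, or multiplying $\eta\ge c\eta_0$ by a factor bounded above and below, changes $W^*W+\eta^2$ by at most a constant factor in the semidefinite order. By operator monotonicity the same holds for $Q_\eta$ and $P_\eta$. Also, $\|P^{1/2}FQ^{1/2}\|^2$ is monotone and subadditive in each of $P$ and $Q$. It therefore suffices to work with the chosen points and with scales comparable to those in $\mathcal S$. Comparing eigenvalues, for $\|W\|\le5$ we have

$$Q_\eta\le C\sum_{s\in\mathcal S,\ s\ge\eta/2}sQ_s^2, \tag{A.1}$$

and likewise for $P_\eta$.

**The flow.** Let $B_1(t),B_2(t)$ have independent real Brownian entries of variance $t/n$, and let $W=xB_1+yB_2$. At $t=1$ this is $Z(e)$. A *node* is a pair $(e,s)$ of a chosen point and a scale in $\mathcal S$. For each node define

$$H=\begin{bmatrix}0&W\\W^*&0\end{bmatrix},\qquad G=(H-i\eta)^{-1},\qquad \Gamma=\operatorname{Im}G=\eta\,GG^*,\qquad\gamma=\frac{\operatorname{Tr}\Gamma}{2n},$$

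where $\eta(t)$ solves $d\eta/dt=-\gamma$ with $\eta(0)=1+s$. Put $\ell=s+1-t$. The matrix $\Gamma$ is block diagonal, its two blocks have equal trace, and the diagonal blocks of $G$ are those of $i\Gamma$. Let $\Pi_1,\Pi_2$ be the two block projections.

Primes refer to a second node $(e',s')$. Let $\rho=x\bar x'+y\bar y'$. Multiplying out the blocks gives, for any matrix $F$,

$$dH\,F\,dH'=\frac1n\big(\rho\operatorname{Tr}(F_{22})\,\Pi_1+\bar\rho\operatorname{Tr}(F_{11})\,\Pi_2+F^\sharp\big)\,dt. \tag{A.2}$$

Here $F^\sharp$ has zero diagonal blocks and off-diagonal blocks $\chi F_{21}^T$ and $\bar\chi F_{12}^T$, with $\chi=xx'+yy'$. Its spectral and Frobenius norms are at most those of $F$. Also, $\operatorname{Tr}(F\,dH)$ has quadratic variation at most $2\|F\|_F^2\,dt/n$. By Itô's formula and the choice of $\eta(t)$,

$$dG=-G\,dH\,G+n^{-1}GG^\sharp G\,dt. \tag{A.3}$$

For each pair of nodes, define a $2\times2$ matrix $K$ and a scalar $\Delta$ by

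$$K_{\mu\nu}=n^{-1}\operatorname{Tr}(\Pi_\mu G\,\Pi_\nu G'^*),\qquad\Delta(t)=(1+s)(1+s')-|\rho|t.$$

Then $K(0)=I/\Delta(0)$ and $\Delta\ge s+s'+\max(1-t,1-|\rho|)$. We stop all processes as soon as one of

$$\ell/2<\eta<3\ell,\qquad\gamma<2,\qquad\|K\|<2/\Delta \tag{A.4}$$

fails for some node or pair.

We use the following consequence of the exponential martingale inequality. Suppose a continuous martingale starts at $0$ and has quadratic variation at most $q(t)$, where $q$ is deterministic, continuous, increasing and between $n^{-C}$ and $n^C$. Then it is bounded by $L\sqrt{q(t)}$ for all $t\le1$, except with probability $\exp(-cL^2)$. This follows by splitting time where $q$ doubles. It permits a union bound over all pairs of nodes.

**Step 1: one resolvent.** By (A.3), $\gamma$ has drift $O(1/(n\ell^2))$ and quadratic variation rate at most $Cn^{-3}\|G^2\|_F^2\le C/(n^2\ell^3)$. Hence

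$$\Big|\gamma-\frac1{1+s}\Big|\le\frac{CL}{n\ell},\qquad\Big|\eta-\Big(1+s-\frac t{1+s}\Big)\Big|\le\frac{CL^2}n. \tag{A.5}$$

Since $1+s-t/(1+s)\in[\ell,2\ell]$ and $n\ell\ge m$, the first two conditions in (A.4) cannot cause the stopping.

**Step 2: two resolvents.** For $s''\in\mathcal S$ with $s''\ge s'$, the numbers $s''+1-t$ start at $\ell'$, have successive ratios at most $2$, and end above $1/2$. Comparing eigenvalues gives

$$|G'|\le C\Big(I+\sum_{s''\ge s'}\Gamma_{(e',s'')}\Big).$$

Since $\operatorname{Tr}(\Gamma\Gamma')=n(K_{11}+K_{22})$ and $\Delta$ increases with $s'$, (A.4) implies $\operatorname{Tr}(\Gamma|G'|)\le CnL/\Delta$.

Let $\lambda=\eta_0+1-t$ and $F=G\Pi_\nu G'^*\Pi_\mu G$. The matrix $G$ equals $(\Gamma/\eta)^{1/2}$ times a commuting unitary matrix, and $\Pi_\mu,\Pi_\nu$ commute with $\Gamma$. Therefore

$$\|F\|_1\le\eta^{-1}\operatorname{Tr}(\Gamma|G'|)\le\frac{CnL}{\Delta\lambda},\qquad\|F\|\le\frac C{\lambda^3}.$$

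By (A.2) and (A.3),

$$dK=K\begin{bmatrix}0&\rho\\\bar\rho&0\end{bmatrix}K\,dt+dE,\qquad E(0)=0.$$

The entry $dE_{\mu\nu}$ consists of $-n^{-1}\operatorname{Tr}(F\,dH)+n^{-2}\operatorname{Tr}(FG^\sharp)\,dt$, the two corresponding terms from $dG'^*$, and

$$n^{-2}\operatorname{Tr}\big(G'^*\Pi_\mu G\,(G\Pi_\nu G'^*)^\sharp\big)\,dt.$$

By the Cauchy–Schwarz inequality, the last trace is at most $\operatorname{Tr}(\Gamma\Gamma')/(\eta\eta')$ in modulus. So $E$ has drift $O(L/(n\Delta\lambda^2))$. Using $\|F\|_F^2\le\min(\|F\|_1^2,\|F\|_1\|F\|)$, its quadratic variation rate is at most

$$CL^2\min\Big(\frac1{n\Delta^2\lambda^2},\frac1{n^2\Delta\lambda^4}\Big).$$

Since $\Delta$ is nonincreasing in $t$, integration gives

$$\|E(t)\|\le CL^2\min\Big(\frac1{\Delta\sqrt{n\lambda}},\frac1{n\sqrt{\Delta\lambda^3}}\Big)+\frac{CL}{n\Delta\lambda}.$$

Write $\Delta_1=\Delta(1)\ge m/n$. If $1-t\le\Delta_1$, then $\Delta\le2\Delta_1$, and we use the first entry of the minimum. Otherwise $\Delta\le2\lambda$, and we use the second. In both cases,

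$$\|E(t)\|\le\vartheta\Delta_1/\Delta^2,\qquad\vartheta=CL^2/\sqrt m\le L^{-6}.$$

Put $z(t)=1/\Delta(0)+|\rho|\int_0^t\|K\|^2$, so that $\|K\|\le z+\vartheta\Delta_1/\Delta^2$. The function $u=\Delta^2z-\Delta$ satisfies $u(0)=0$ and

$$\frac{du}{dt}\le\frac{2\vartheta\Delta_1}\Delta+\frac{(u+\vartheta\Delta_1)^2}{\Delta^2}.$$

We have $\int_0^1\Delta^{-1}dt\le CL$ and $\int_0^1\Delta^{-2}dt\le C/\Delta_1$. On an interval where $0\le u\le\Delta_1/L$, the function $u$ thus increases by at most $C(\vartheta L+L^{-2})\Delta_1<\Delta_1/L$. So $u$ never reaches $\Delta_1/L$, and $\|K\|\le(1+2/L)/\Delta$.

With probability $1-o(1)$, the stopping therefore does not occur by time $1$. Now (A.5) at $t=1$ proves (a).

**Step 3: proof of (d).** Take $s=\eta_0$ and let $\Psi=\frac12\log|\det(H-i\eta)|=-\log\det Q_\eta$. We have $\partial_\eta\Psi=n\gamma$. Itô's formula and (A.2) give

$$d\Psi=\tfrac12\operatorname{Re}\operatorname{Tr}(G\,dH)-\tfrac n2\gamma^2\,dt+O(1/\ell)\,dt .$$

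The martingale has quadratic variation $O(L)$. By (A.5),

$$\Psi(1)=\Phi+O(L^2),\qquad\Phi=n\log(1+\eta_0)-\frac n{2(1+\eta_0)^2}.$$

Replacing $\eta(1)$ by $\eta_0$ changes $\Psi$ by $O(m)$, by (a). Moving $e$ within its cell changes it by $o(1)$. This proves (d).

**Step 4: proof of (b).** Fix $s$ and let $A=\sum_ew_e\Gamma_{(e,s)}$. By (A.3), the drift of $A$ is at most $CA/(n\ell^2)$. We claim that its martingale part $N$ satisfies

$$(dN)^2\le CL\,\ell^{-1}A\,dt. \tag{A.6}$$

Split $dH=dH^++dH^-$ into its upper and lower blocks. Then $dN$ is a linear combination of the two sums $\sum_ew_eG\,dH^\pm G$ and their adjoints. It suffices to bound $dY\,dY^*$ for each of these four terms $dY$. For the first,

$$dY\,dY^*=\sum_{e,e'}w_ew_{e'}\,\rho\,(K_{21}+K_{22})\,G\Pi_1G'^*\,dt .$$

The others have the same form, with coefficients bounded by $C/\Delta$. Since $|\rho|^2$ is uniform on $[0,1]$ for uniform $e'$, we have $\sum_{e'}w_{e'}/\Delta\le CL$ for each $e$. Hence, for any vector $v$,

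$$\sum_{e,e'}\frac{w_ew_{e'}}\Delta|G^*v|\,|G'^*v|\le CL\sum_ew_e|G^*v|^2\le\frac{CL}\ell\,v^*Av .$$

As $|Gv|=|G^*v|$, this proves (A.6).

For $A\ge0$ and Hermitian $Y$ we have $\operatorname{Tr}(A^iYA^jY)\le\operatorname{Tr}(A^{i+j}Y^2)$. Let $p=\lceil L\rceil$. For the stopped process, Itô's formula gives

$$\frac d{dt}\mathbb E\operatorname{Tr}A^p\le\frac{Cp}{n\ell^2}\,\mathbb E\operatorname{Tr}A^p+\frac{Cp^2L}\ell\,\mathbb E\operatorname{Tr}A^{p-1}.$$

By Hölder's inequality, $\phi=(\mathbb E\operatorname{Tr}A^p)^{1/p}$ satisfies $d\phi/dt\le C\phi/(n\ell^2)+CL^2/\ell$, and $\phi(0)\le C$. Thus $\phi(1)\le CL^3$. By Markov's inequality, $\|A(1)\|\le CL^3$ for all $s$ with probability $1-o(1)$. Summing over the $O(L)$ scales in (A.1) proves (b).

**Step 5: proof of (c).** Fix a chosen point $e$, scales $s,s'\in\mathcal S$, and $B\in\{n^{-1/2}Z_1,n^{-1/2}Z_2\}$. Put

$$W=Z(e),\qquad Y=\sqrt{ss'}\,P_sBQ_{s'},\qquad p=n\min(s,s')\ge m.$$

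Let $\xi,\xi'$ be independent standard complex Gaussian vectors, and set $u=\sqrt{s/n}\,P_s\xi$ and $v=\sqrt{s'/n}\,Q_{s'}\xi'$. Then $u^*Bv=\xi^*Y\xi'/n$. Condition on the coordinates of $\xi,\xi'$ along the top singular vectors of $Y$. Jensen's inequality gives

$$\mathbb E\big(|u^*Bv|^{2p}\mid\mathcal Z\big)\ge(p!)^2\,n^{-2p}\,\|Y\|^{2p}. \tag{A.7}$$

Now reverse the conditioning. Given $u$ and $v$, the density of $\mathcal Z$ is proportional to its Gaussian density times

$$\det(WW^*+s^2)\,\det(W^*W+s'^2)\,\exp\Big(-\frac ns|W^*u|^2-\frac n{s'}|Wv|^2\Big).$$

Choose real orthonormal bases in which $u$ and $v$ are supported on the first two coordinates. Let $z\in\mathbb R^8$ be the leading $2\times2\times2$ corner of $n^{-1/2}\mathcal Z$, and condition also on all other entries.

The exponent is then a constant minus a nonnegative quadratic form in $z$. By the Cauchy–Binet formula, each determinant is a positive polynomial of degree at most $4$ in $z$. So $z$ has a polynomial density of degree at most $8$ with respect to a centered Gaussian law of covariance at most $I/n$.

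By equivalence of norms on polynomials of degree at most $8$ in eight standard Gaussian variables, this density has second moment at most $C$. The Cauchy–Schwarz inequality gives $\mathbb E|z|^{4p}\le(Cp/n)^{2p}$.

Let $\Xi$ be the event that (a) holds. Given $\mathcal Z\in\Xi$, each of $|u|^2$ and $|v|^2$ is a weighted sum of independent exponential variables, with weights at most $1/p$ and total weight at most $C$. So $\mathbb E(\exp(p|u|^2/2)\mid\mathcal Z)\le C^p$, and likewise for $v$. Hence $\mathbb E\,1_\Xi|u|^{4p}|v|^{4p}\le C^p$.

Since $|u^*Bv|\le|z||u||v|$, we get $\mathbb E\,1_\Xi|u^*Bv|^{2p}\le(Cp/n)^p$. With (A.7),

$$\mathbb E\,1_\Xi\|Y\|^{2p}\le(Cn/p)^p .$$

Thus $\|Y\|^2\le C/\min(s,s')$ on $\Xi$, except with probability $\exp(-m)$. Take a union bound and apply (A.1) on both sides. This gives $\|P_\eta^{1/2}BQ_\eta^{1/2}\|^2\le CL^2/\eta$, and (c) follows.

**Step 6: proof of (e).** We follow an argument from [11]. Fix $e$ and let $W=Z(e)$. The first column of $W^{-1}$ has length $1/|\zeta|$, where $\zeta$ is the product of the first row of $W$ with a unit null vector of the other rows. Given those rows, the real or the imaginary part of $\zeta$ is Gaussian with variance at least $1/(2n)$. So this length exceeds $t\sqrt n$ with probability at most $C/t$.

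Let $\xi$ be an independent real standard Gaussian vector. By real orthogonal invariance, $|W^{-1}\xi|$ is distributed as $|\xi|/|\zeta|$. Given $W$, we have $|W^{-1}\xi|\ge c\|W^{-1}\|$ with probability at least $1/2$. Hence $\Pr(\|W^{-1}\|>nL)\le C/L$. Fubini's theorem and Markov's inequality give (e). ∎
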